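# MORSE THEORY WITHOUT THE PALAIS-SMALE CONDITION FOR GENERIC LINEAR PERTURBATIONS OF NON-RULED $C^2$ FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $f$ be a $C^2$ functional on a separable Hilbert space which is not ruled, meaning that the lines on which $f'$ is constant cover no open set. We prove that for generic $h$, near every compact interval of levels, $f-\langle h,\cdot\rangle$ either has infinitely many nondegenerate critical points of index at most $k$ or satisfies the Morse inequalities up to degree $k$. A generic minimax principle follows. Betti numbers and minimax levels are computed from sublevel sets thickened by a small multiple of the Cerami weight. No compactness, Fredholm or weak semicontinuity condition is assumed. Examples show that the minimax principle fails for ruled functionals and for locally Lipschitz ones.

**AMS (MOS) Subject Classification.** 58E05, 49J35, 35J20

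## 1. INTRODUCTION AND STATEMENTS OF RESULTS

Our aim is to remove the compactness hypothesis from the minimax principle and from the Morse inequalities, for generic linear perturbations of non-ruled $C^2$ functionals on a separable Hilbert space. Kristály, Motreanu and Varga [13] proved the Mountain Pass Theorem of Ambrosetti and Rabinowitz [1] for locally Lipschitz functionals, under a Palais-Smale condition with a globally Lipschitz weight. Such a weight grows at most linearly, so the weakest of these conditions is that of Cerami [6]. Zhong [19] and Corvellec [9] allow faster weights, but some compactness always remains a hypothesis. We isolate a weaker condition which still produces critical points and which, generically, can fail only when there are infinitely many critical points anyway.

Let $H$ be a separable real Hilbert space and let $f\in C^2(H,\mathbb R)$. We regard $f'(x)$ as a vector and $f''(x)$ as a self-adjoint operator. The (Morse) index of $f''(x)$ is the supremum of the dimensions of the subspaces on which it is negative definite. A critical point is nondegenerate if $f''$ is invertible there. Homology is singular, with coefficients in a field $\mathbb F$. For $h\in H$, $a\in\mathbb R$, $r>0$ and an integer $k\ge0$ we write

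$$\varphi(x)=(1+\|x\|^2)^{1/2};\qquad f_h=f-\langle h,\cdot\rangle;\qquad f^{a,r}=\{x: f(x)<a+r\varphi(x)\};$$
$$\mathcal N_k=\{x: f''(x)\text{ is invertible and has index at most }k\};$$
$$\mathcal P_k=\{x: f''(x)\text{ is uniformly positive definite on a closed subspace of codimension at most }k\}.$$

By the spectral theorem, $x\in\mathcal P_k$ exactly when $f''(x)$ is Fredholm and its Morse index and nullity add up to at most $k$. The sets $\mathcal N_k\subset\mathcal P_k$ are open and are the same for all $f_h$.

We use the following terms.

a) *$f$ satisfies $(\varphi-C)_c$* (see [13]) if each sequence with $f(x_n)\to c$ and $\varphi(x_n)\|f'(x_n)\|\to0$ has a convergent subsequence.

b) *$f$ satisfies $(\varphi-C)^k_c$* if this holds for the sequences contained in $\mathcal P_k$.

c) *$f$ is ruled* if the union of the straight lines on which $f'$ is constant has nonempty interior.

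d) *$[a,b]$ is $k$-finite for $f$* if, for some $\varepsilon>0$, only finitely many critical points of $f$ in $\mathcal N_k$ have their value in $(a-\varepsilon,b+\varepsilon)$.

For $a<b$ and $0<r\le s$, let $R_j(r,s)$ be the rank of the map $H_j(f^{b,r},f^{a,r})\to H_j(f^{b,s},f^{a,s})$ induced by inclusion. The Betti numbers of $f$ between $a$ and $b$ are defined by

$$\beta_j(f;a,b)=\sup_{s>0}\ \inf_{0<r\le s}R_j(r,s).$$

They are numbers of Čech type for the pair $(\{f\le b\},\{f\le a\})$, formed with the neighborhoods supplied by the weight. Our main result is the following.

**Theorem 1.** (Morse Inequalities) *Let $H$ be a separable Hilbert space and let $f\in C^2(H,\mathbb R)$ be not ruled. There is a dense $G_\delta$ set $\mathcal G\subset H$ with the following property. Let $h\in\mathcal G$, $k\ge0$ and $a<b$, and suppose that $[a,b]$ is $k$-finite for $f_h$. For $j\le k$, let $m_j$ be the number of nondegenerate critical points of $f_h$ with index $j$ and value in $[a,b]$. Then*

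(a) *$f_h$ satisfies $(\varphi-C)^k_c$ for every $c\in[a,b]$;*

(b) *$m_j\ge\beta_j(f_h;a,b)$ for $0\le j\le k$;*

(c) *if none of these critical points has value $a$ or $b$, then*
$$\sum_{i=0}^j(-1)^{j-i}m_i\ \ge\ \sum_{i=0}^j(-1)^{j-i}\beta_i(f_h;a,b),\qquad 0\le j\le k.$$

**Remark 1.** A functional which is affine on no line, for instance a superlinear one, is not ruled. Moreover, for any $f\in C^2(H,\mathbb R)$, the functional $f+\frac\mu2\|\cdot\|^2$ is ruled for at most countably many $\mu$. Indeed, if it is ruled, then $-\mu$ is an eigenvalue of $f''$ at some point of a fixed countable dense set.

To state the minimax principle, let $k\ge1$ and let $z\ne0$ be a reduced singular $(k-1)$-cycle in $H$. Let $\Gamma$ be the set of $k$-chains $w$ with $\partial w=z$, and denote by $|w|$ the support of $w$. We put

$$c(f)=\lim_{r\downarrow0}\ \inf_{w\in\Gamma}\ \max_{|w|}\,(f-r\varphi)$$

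and consider the linking condition

$$c(f)>\max_{|z|}f. \tag{1}$$

**Theorem 2.** (Minimax Principle) *Let $H$ be a separable Hilbert space and let $f\in C^2(H,\mathbb R)$.*

(i) *If $f$ satisfies (1) and $(\varphi-C)^k_{c(f)}$, then $c(f)$ is a critical value of $f$.*

(ii) *Suppose that $f$ is not ruled, that $h\in\mathcal G$, and that $f_h$ satisfies (1). Then either $f_h$ has a nondegenerate critical point of index exactly $k$ at the level $c(f_h)$, or it has a sequence of distinct nondegenerate critical points of index at most $k$ whose values tend to $c(f_h)$.*

**Remark 2.** Condition (1) holds if some set $S$ meets every $|w|$, $w\in\Gamma$, and $\inf_S(f-r\varphi)>\max_{|z|}f$ for some $r>0$. For bounded $S$, as in the Mountain Pass and Linking Theorems, this is the usual inequality $\inf_Sf>\max_{|z|}f$.

The number $c(f)$ is at most the usual level $\inf_\Gamma\max_{|w|}f$. The two coincide if $f\ge\delta\varphi-C$ for some $\delta>0$ and $C\in\mathbb R$, because then $f-r\varphi\ge(1-r/\delta)f-rC/\delta$.

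**Corollary 1.** (Mountain Pass Theorem) *Let $f\in C^2(H,\mathbb R)$ be not ruled. Suppose that $f\ge\alpha$ on the sphere $\|x\|=\rho>0$, and that $f(0)<\alpha$ and $f(x_1)<\alpha$ for some $x_1$ with $\|x_1\|>\rho$. For every $\varepsilon>0$ there is a ball about $0$ such that, for all $h$ in an open dense subset of this ball, the equation $f'(x)=h$ has a solution $x\in\mathcal N_1$ with $f_h(x)>\alpha-\varepsilon$.*

**Corollary 2.** *Let $f\in C^2(H,\mathbb R)$ be bounded below, with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. For $h\in\mathcal G$, let $m_j\le\infty$ be the total number of nondegenerate critical points of $f_h$ of index $j$. Then, whenever $m_0,\dots,m_{k-1}$ are finite,*
$$m_k-m_{k-1}+\dots+(-1)^km_0\ge(-1)^k.$$

**Corollary 3.** *Let $\Omega\subset\mathbb R^n$, $n\ge3$, be any nonempty open set, and let $2<p\le2^*=2n/(n-2)$. Let $\psi(x,s)$ be measurable in $x$ and $C^1$ in $s$, with*
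$$\psi(x,0)=0,\qquad |\psi_s(x,s)|\le C(|s|^{p-2}+|s|^{2^*-2}).$$
*Suppose that $\Psi(x,s)=\int_0^s\psi(x,\tau)\,d\tau$ is nonnegative and that $\Psi(x,s)/s^2\to\infty$ as $|s|\to\infty$, for a.e. $x$. Then, for all $h$ in an open dense subset of a ball about $0$ in $H^{-1}(\Omega)$, the problem*
$$-\Delta u+u=\psi(x,u)+h,\qquad u\in H^1_0(\Omega),$$
*has at least two nondegenerate solutions.*

Here the domain may be unbounded, the growth may be critical, and the Ambrosetti-Rabinowitz condition may fail, all at once.

**Remark 3.** For minimization, a generic linear perturbation is known to replace compactness, by Ekeland and Lebourg [10] and Stegall [16]. This corresponds to $k=0$ in Corollary 2. In higher degree, the perturbation theory of Marino and Prodi [14] assumes the Palais-Smale condition and Fredholm Hessians, and the Morse homology of Asselle, Cingolani and Starostka [2] assumes the Cerami condition. Bahri [3] obtained generic multiplicity results for subcritical equations, where compactness holds.

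Without compactness, Fang and Ghoussoub [11] and Borthwick, Chang, Jeanjean and Soave [4] constructed Palais-Smale sequences with approximate index bounds, assuming Hölder continuous Hessians. Our Lemma 1 belongs to this line of work. Its proof uses the monotonicity argument of Struwe [17] with infinitely many parameters, and a series of quadratic penalties in the spirit of Borwein and Preiss [5]. Lemma 2 adapts to Hilbert space the lemma on rulings of Chern and Lashof [7] and Hartman and Nirenberg [12].

**Remark 4.** Some $h$ must be excluded. If $\Omega$ is a ball, $\psi=|u|^{2^*-2}u$ and $h=0$, Pohozaev's identity leaves only the trivial solution in Corollary 3.

The $k$-finiteness in Theorem 1 (a) is needed too. For $f(x)=\frac12\|x\|^2-\frac14\sum x_n^4$ on $\ell^2$ and every small $h$, the inverse function theorem gives a critical point of $f_h$ in $\mathcal N_1$ near each basis vector.

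Examples 1 and 2 below show that Theorem 2 (ii) fails for a ruled $C^\infty$ functional, and that it fails in the locally Lipschitz setting of [13], even in the plane. We do not know whether generic existence of critical points holds for non-ruled $C^1$ functionals.

The proofs and the two examples occupy Section 2.

## 2. PROOFS

We use the following classical fact (see [15, Chapter 8]). Let $u$ be a coercive $C^2$ function on a Euclidean space whose critical points are all nondegenerate, and let $v\in\mathbb R$. For small $\eta>0$, the dimension of $H_j(\{u\le v+\eta\},\{u\le v-\eta\})$ is the number of critical points of index $j$ at the level $v$.

Direct computation gives

$$\|\varphi'(x)\|\le1,\qquad \varphi(x)^{-3}I\le\varphi''(x)\le I. \tag{2}$$

The first lemma produces almost critical points in $\mathcal P_j$, counted with multiplicity. It is the strict convexity in (2) that makes their Hessians Fredholm.

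**Lemma 1.** *Let $f\in C^2(H,\mathbb R)$ and $0<\varepsilon<1$, and let $\beta$ be an integer with $1\le\beta\le\beta_j(f;a,b)$. There exist $g\in C^2(H,\mathbb R)$ with $\|g''-f''\|\le2\varepsilon$ on $H$, and critical points $x^1,\dots,x^\beta$ of $g$, such that for each $i$:*

(a) *$x^i\in\mathcal P_j$, $\ a-\varepsilon\le f(x^i)\le b+\varepsilon$, and $\varphi(x^i)\|f'(x^i)\|\le2\varepsilon$;*

(b) *if $g''(x^i)$ is invertible, then its index is $j$ and $x^l\ne x^i$ for all $l\ne i$.*

**Proof.** *Step 1: minimax classes.* Choose $s>0$ with $R_j(r,s)\ge\beta$ for all $r\le s$, and put $Y=f^{b,s}$, $Z=f^{a,s}$. Fix $T>0$ such that

$$e^{-T}<\min\{\varepsilon,s/2\},\qquad 5\beta(b-a)\le\varepsilon T,$$

and set $r_1=e^{-2T}$, $\delta=r_1^4/2$. Let $E(d)$ be the span of the first $d$ vectors of an orthonormal basis, with $E(d)=H$ if $d\ge\dim H$. Let $D(d)$ be the closed ball of radius $d$ about $0$ in $E(d)$.

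There are $\beta$ relative cycles of $(f^{b,r_1},f^{a,r_1})$ with independent classes in $H_j(Y,Z)$. These sets are open, and the projections onto $E(d)$ tend to the identity uniformly on compact sets. We may therefore assume that the cycles lie in some $E(d)$. Let $K$ be the union of their supports and $B$ the union of the supports of their boundaries.

For $1\le i\le\beta$, let $\mathcal A_i$ be the family of compact sets $S$, each contained in some $D(d)$, such that $B\subset S\subset Y$ and $H_j(S,B)\to H_j(Y,Z)$ has rank at least $i$. Then $K\in\mathcal A_i$, and no member of $\mathcal A_i$ is contained in $Z$. For a continuous function $u$ on a set $X\supset K$, put

$$c_i(u,X)=\inf\{\max_Su:\ S\in\mathcal A_i,\ S\subset X\}.$$

*Step 2: penalties.* Equip
$$\Theta=[T,2T]\times\prod_{n\ge1}[0,2^{-n}\delta]$$
with the product of the normalized Lebesgue measures. We write $t=(t_0,t_1,\dots)$ for its points and $\mathbb E$ for the integral. We shall choose integers $d_1<d_2<\cdots$ with $K\subset D(d_1)$. Put $E_n=E(d_n)$ and $D_n=D(d_n)$, let $Q_n$ be the orthogonal projection onto $E_n^\perp$, and define

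$$g^n_t(x)=f(x)-e^{-t_0}\varphi(x)+\frac12\sum_{1\le m<n}t_m\|Q_mx\|^2.$$

This function involves only $d_1,\dots,d_{n-1}$, and

$$g_t^n\ge f-s\varphi+\frac s2\ \text{ on }H,\qquad g^n_t\le f-r_1\varphi\ \text{ on }K. \tag{3}$$

Hence $a\le c_i(g_t^n,X)\le b$ for every $X\supset K$. These values are upper semicontinuous in $t$, and $c_i(g^n_t,D(d))$ decreases to $c_i(g^n_t,H)$ as $d\to\infty$. By dominated convergence we can choose $d_n$, inductively, so that

$$\mathbb E\,[c_i(g^n_t,D_n)-c_i(g^n_t,H)]\le8^{-n}\delta,\qquad1\le i\le\beta. \tag{4}$$

*Step 3: critical points in finite dimension.* Fix $N\ge1$. Take $\sigma>0$ smaller than each of
$$8^{-N}\delta,\qquad s/2,\qquad b-\max_K(f-r_1\varphi),\qquad a-\max_B(f-r_1\varphi),$$
omitting the last number if $B=\emptyset$. Let $\zeta\ge0$ be a smooth function on $E_N$ which vanishes on $D_N$ and exceeds $|f|+\|\cdot\|^2$ outside a bounded set. For $\ell_N\in E_N$ consider the coercive functions

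$$u_t=g_t^N+\zeta-\langle\ell_N,\cdot\rangle\quad\text{on }E_N.$$

If $\|\ell_N\|\le1/N$ is small enough, then for all $t$

$$u_t\ge g_t^N-\sigma\ \text{ on }E_N,\qquad u_t\le g^N_t+\sigma\ \text{ on }D_N. \tag{5}$$

By Sard's theorem, the critical values of a $C^1$ map of $E_N$ into itself form a null set. Hence, by Fubini's theorem, we can fix such an $\ell_N$ so that for a.e. $t$ all critical points of $u_t$ are nondegenerate.

Put $C_i(t)=c_i(u_t,E_N)$. By (3) and (5) we have $a<C_1(t)\le\dots\le C_\beta(t)<b$. For the same reason, the compact sets $S_v=\{u_t\le v\}$ satisfy $B\subset S_v\subset Y$ for $v\in[a,b]$.

Suppose that $C_{i+1}(t)=\dots=C_{i+m}(t)=v$. For small $\eta>0$ we have $S_{v+\eta}\in\mathcal A_{i+m}$ and $S_{v-\eta}\notin\mathcal A_{i+1}$. The exact sequence of the triple $(S_{v+\eta},S_{v-\eta},B)$ then gives $\dim H_j(S_{v+\eta},S_{v-\eta})\ge m$. Consequently, for a.e. $t$, the function $u_t$ has *distinct* nondegenerate critical points $x_N^1,\dots,x_N^\beta$ of index $j$ with $u_t(x^i_N)=C_i(t)$.

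*Step 4: compactness.* The function $C_i$ depends only on $t_0,\dots,t_{N-1}$ and is nondecreasing in each of them. Its partial derivatives $\partial_nC_i$ therefore exist a.e. We claim that, for a.e. $t$ and any choice of the points above,

$$\partial_0C_i(t)=e^{-t_0}\varphi(x_N^i),\qquad\partial_nC_i(t)=\tfrac12\|Q_nx^i_N\|^2\quad(1\le n<N). \tag{6}$$

By the implicit function theorem, the pairs $(t,x)$ such that $x$ is a nondegenerate critical point of $u_t$ are covered by countably many local $C^1$ graphs $x=x(t)$. For each graph, the function $v(t)=u_t(x(t))$ satisfies $\partial_nv(t)=(\partial_{t_n}u_t)(x(t))$. Consider the measurable set where $C_i=v$ and where $\partial_nC_i$ exists but differs from $\partial_nv$. Its intersection with a line parallel to the $t_n$-axis consists of isolated points, so it is a null set. This proves (6).

For $1\le n<N$ we have $g^N_t\ge g_t^n$ on $H$, with equality on $D_n$. Thus (5) yields

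$$c_i(g^n_t,H)-\sigma\le C_i(t)\le c_i(g_t^n,D_n)+\sigma,$$

and both bounds are independent of $t_n$. The integral of the derivative of a nondecreasing function is at most its increment. Using (4), we obtain

$$\mathbb E\,\partial_nC_i\le\frac{8^{-n}\delta+2\sigma}{2^{-n}\delta}\le3\cdot4^{-n},\qquad\mathbb E\,\partial_0C_i\le\frac{b-a}T.$$

So the nonnegative function

$$F_N=\sum_{i=1}^\beta\Big(\frac T{b-a}\,\partial_0C_i+\sum_{1\le n<N}2^n\partial_nC_i\Big)$$

satisfies $\mathbb EF_N\le4\beta$. By Fatou's lemma there is a $t$, outside the exceptional null sets of all $N$, such that $F_N(t)\le5\beta$ for infinitely many $N$. Fix this $t$ and put $r=e^{-t_0}$. For those $N$, (6) gives

$$r\varphi(x^i_N)\le\varepsilon,\qquad\|Q_nx_N^i\|^2\le10\beta\,2^{-n}\quad\text{for all }n\ge1,$$

the case $n\ge N$ being trivial. These inequalities define a compact subset of $H$. Along a subsequence, therefore, $x_N^i\to x^i$ for each $i$.

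*Step 5: the limit.* Put $A=\sum_{n\ge1}t_nQ_n\ge0$ and $g=f-r\varphi+\frac12\langle A\,\cdot,\cdot\rangle$. Since $r\ge r_1$ and $\varphi(x^i)\le1/r_1$, we have

$$r\varphi(x^i)\le\varepsilon,\qquad\|A\|\le\delta\le\frac r2\,\varphi(x^i)^{-3}. \tag{7}$$

In particular $\|g''-f''\|\le2\varepsilon$. For large $N$ we have $u_t=g-\langle\ell_N,\cdot\rangle$ near $x_N^i$ in $E_N$. Since $\bigcup E_N$ is dense, it follows that $g'(x^i)=0$ and $a\le g(x^i)\le b$. Together with (2) and (7), this gives the inequalities in (a).

The index of $g''(x^i)$ is at most $j$. Otherwise $g''(x^i)$ would be negative definite on a $(j+1)$-dimensional subspace of some $E_n$, and so would $g''(x_N^i)$ for large $N$. Hence $g''(x^i)\ge0$ on a closed subspace of codimension at most $j$. On that subspace, by (2) and (7),

$$f''(x^i)=g''(x^i)+r\varphi''(x^i)-A\ \ge\ \frac r2\,\varphi(x^i)^{-3}I.$$

Thus $x^i\in\mathcal P_j$, and (a) is proved.

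Now let $g''(x^i)$ be invertible, of index $m\le j$, and let $W$ be its positive spectral subspace. Approximating the negative spectral subspace, we find an $m$-dimensional subspace $V$ of some $E_n$ and a ball $U$ about $x^i$ such that, throughout $U$, $g''$ is negative definite on $V$ and positive definite on $W$. For $N\ge n$ we have $E_N=V\oplus(W\cap E_N)$. So $x_N^i$ has index $m$ for large $N$, and $m=j$.

Finally, let $y\ne y'$ be points of $U\cap E_N$, and write $y-y'=v+w$ according to this splitting. With $M=\int_0^1g''(y'+\lambda(y-y'))\,d\lambda$ we have

$$\langle g'(y)-g'(y'),w-v\rangle=\langle Mw,w\rangle-\langle Mv,v\rangle>0.$$

Hence, for large $N$, $u_t$ has only one critical point in $U$. The points $x_N^l$ are distinct, so $x^l\ne x^i$ for $l\ne i$. □

The second lemma passes from $\mathcal P_k$ to $\mathcal N_k$. Define

$$\Lambda(x)=\big(f'(x),\ f(x)-\langle f'(x),x\rangle\big)\in H\times\mathbb R.$$

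Thus $\Lambda(x)=(h,c)$ means that $x$ is a critical point of $f_h$ with value $c$.

**Lemma 2.** *Let $f\in C^2(H,\mathbb R)$ be not ruled, let $O\subset H\times\mathbb R$ be open, and put $U=\mathcal P_k\cap\Lambda^{-1}(O)$. If $U\cap\mathcal N_k$ is relatively closed in $U$, then $U\subset\mathcal N_k$.*

**Proof.** Suppose that the open set $U\setminus\mathcal N_k$ is nonempty. Write $K(x)=\ker f''(x)$. Let $d\ge1$ be the least dimension of $K(x)$ on $U\setminus\mathcal N_k$, and let $M$ be the subset where it is attained. The nullity of a Fredholm operator is upper semicontinuous, so $M$ is open. We show that every point of $M$ lies on a line on which $f'$ is constant, contrary to the hypothesis.

Fix $x\in M$, put $K=K(x)$, and let $P$ be the orthogonal projection onto $K^\perp$. For $y$ near $x$, the operator $Pf''(y)$ is invertible on $K^\perp$. Its kernel in $H$ thus has dimension $d$, and so equals $K(y)$. In particular, for each $v\in K$ there is a unique vector $v(y)\in K(y)\cap(v+K^\perp)$, and it depends continuously on $y$.

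The map $y\mapsto(Pf'(y),(I-P)y)$ has near $x$ a $C^1$ inverse $y(p,w)$, defined on a product of balls in $K^\perp\times K$. We have $Pf''(y)\partial_wy=0$, so $\partial_wy$ takes values in $K(y)$. Therefore $f'(y(p,w))=\Phi(p)$ is independent of $w$. The range of $f''(y(p,w))$ equals that of $\Phi'(p)$, so its orthogonal complement $K(y(p,w))$ is also independent of $w$. For $p=Pf'(x)$ it follows that $\partial_wy$ takes values in $K$, whence $y(p,w)=Px+w$.

We have shown that $f'$ and $K(\cdot)$ are constant near $x$ in $x+K(x)$, for every $x\in M$. On a segment in $M$ with direction $v$, the condition $v\in K(\cdot)$ is therefore open as well as closed. Consequently,

$$y\in M,\ \ v\in K(y),\ \ [y,y+v]\subset M\quad\Longrightarrow\quad f'\text{ and }K(\cdot)\text{ are constant on }[y,y+v]. \tag{8}$$

Let $0\ne v\in K$ and $x_s=x+sv$. Suppose that $s_*=\sup\{s>0:[x,x_s]\subset M\}$ is finite. By (8), for $0\le s<s_*$ the operator $f''(x_s)$ vanishes on $K$ and restricts to an invertible operator $T_s$ on $K^\perp$. We claim that $T_s^{-1}$ is an affine function of $s$.

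Fix $0<s_1<s_*$ and $\xi\in K^\perp$, and put $y_\tau=x+\tau T_0^{-1}\xi$. For small $\tau$, the segment from $y_\tau$ to $y_\tau+s_1v(y_\tau)$ lies in $M$. So (8) gives, for $0\le s\le s_1$,

$$f'(y_\tau+sv(y_\tau))-f'(x_s)=f'(y_\tau)-f'(x)=\tau\xi+o(\tau).$$

The vector $\Delta=y_\tau+sv(y_\tau)-x_s$ belongs to $K^\perp$ and tends to $0$ with $\tau$. The left side equals $T_s\Delta+o(\|\Delta\|)$. Hence $\Delta=O(\tau)$ and $\Delta/\tau\to T_s^{-1}\xi$. Since $\Delta$ is affine in $s$, the claim follows.

Thus $T_s^{-1}$ is bounded on $[0,s_*)$, and $T_{s_*}=\lim_{s\uparrow s_*}T_s$ is invertible. It has the same index as $T_0$, because the index is constant along a continuous path of invertible self-adjoint operators. So $x_{s_*}\in\mathcal P_k$ and $K(x_{s_*})=K$. Also $\Lambda(x_{s_*})=\Lambda(x)$, because $f'$ is constant on the segment. Hence $x_{s_*}$ belongs to the open set $M$, which contradicts the definition of $s_*$.

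The same argument applies to $-v$. So $x+\mathbb Rv\subset M$, and $f'$ is constant on this line by (8). □

**Proof of Theorem 1.** For integers $k,m\ge0$ and an open interval $J$ with rational endpoints, let $G(k,J,m)$ be the set of $h$ such that $f_h$ has at least $m$ critical points in $\mathcal N_k$ with value in $J$. This set is open by the inverse function theorem, so its boundary is closed and nowhere dense. Let $\mathcal G$ be the complement of the union of these countably many boundaries.

Let $h\in\mathcal G$ and let $[a,b]$ be $k$-finite for $f_h$. Choose $J\supset[a,b]$ as above so that $f_h$ has only finitely many critical points $p_1,\dots,p_m$ in $\mathcal N_k$ with value in $J$; possibly $m=0$. Then $h$ is not in the closure of $G(k,J,m+1)$.

Put $\kappa_l=\|f''(p_l)^{-1}\|^{-1}$. Choose disjoint closed balls $B_l\subset\mathcal N_k$ centered at $p_l$, on which the second component of $\Lambda$ lies in $J$ and

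$$\|f''(x)-f''(p_l)\|\le\kappa_l/3. \tag{9}$$

Let $V$ be an open ball about $h$ which misses $G(k,J,m+1)$ and is contained in every $f'(B_l)$. For $h'\in V$, each $B_l$ contains a critical point of $f_{h'}$ with value in $J$, and there can be no further such point in $\mathcal N_k$. So, for $U=\mathcal P_k\cap\Lambda^{-1}(V\times J)$, the set $U\cap\mathcal N_k=U\cap\bigcup_lB_l$ is closed in $U$. Lemma 2 gives

$$\mathcal P_k\cap\Lambda^{-1}(V\times J)\subset B_1\cup\dots\cup B_m. \tag{10}$$

Consider a sequence such that

$$x_n\in\mathcal P_k,\qquad\varphi(x_n)\|f_h'(x_n)\|\to0,\qquad \operatorname{dist}(f_h(x_n),[a,b])\to0. \tag{11}$$

For large $n$ we have
$$\Lambda(x_n)=\big(h+f_h'(x_n),\ f_h(x_n)-\langle f_h'(x_n),x_n\rangle\big)\in V\times J.$$
By (10), a subsequence lies in a single $B_l$. On that ball, (9) gives $\|f_h'(x)\|\ge\frac23\kappa_l\|x-p_l\|$, so the subsequence converges to $p_l$. This proves (a).

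To prove (b), let $j\le k$ and let $\beta$ be an integer with $1\le\beta\le\beta_j(f_h;a,b)$. Apply Lemma 1 to $f_h$ with $\varepsilon=1/n$, $n\ge2$, obtaining functions $g_n$ and points $x^i_n$. Each sequence $(x^i_n)_n$ satisfies (11). Along a subsequence, $x_n^i\to p_{l(i)}$ for every $i$, and $f_h(p_{l(i)})\in[a,b]$.

For large $n$ we have $\|g_n''-f''(p_l)\|\le2\kappa_l/3$ on $B_l$. Hence $g_n'$ is injective on $B_l$, and $g_n''$ is invertible there with the index of $p_l$. By Lemma 1 (b), each $p_{l(i)}$ has index $j$ and the critical points $x_n^i$ of $g_n$ are distinct. They must then lie in different balls. Thus $m_j\ge\beta$, which is (b).

We turn to (c), and write $f$ for $f_h$. Every subinterval of $[a,b]$ is $k$-finite, so (b) applies to it. We first show that (b) is an equality on short intervals centered at a level $c\in(a,b)$.

Renumber so that $p_1,\dots,p_\mu$ are the nondegenerate critical points of index $j$ at the level $c$. Let $V_l$ and $W_l$ be the negative and positive spectral subspaces of $f''(p_l)$. Let $D_l$ and $S_l$ be the closed discs of a small radius $\rho$ about $p_l$ in $p_l+V_l$ and $p_l+W_l$. Discs belonging to different $l$ are disjoint. By Taylor's formula, for all small $\eta>0$,

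$$f\le c\text{ on }D_l,\qquad f\le c-2\eta\text{ on }\partial D_l,\qquad f\ge c\text{ on }S_l,\qquad f\ge c+2\eta\text{ on }\partial S_l.$$

For small $s$, the set $Y=f^{c+\eta,s}$ misses $\partial S_l$ and the set $Z=f^{c-\eta,s}$ misses $S_l$. With $Y_l=\{x\in Y:\|x-p_l\|<\rho\}$, inclusion and excision give homomorphisms

$$H_j(Y,Z)\to H_j(Y,Y\setminus S_l)\cong H_j(Y_l,Y_l\setminus S_l)\to H_j\big(H,H\setminus(p_l+W_l)\big)\cong\mathbb F.$$

The composite sends the class of $D_l$ to a generator and the classes of the other discs $D_{l'}$ to zero. These discs are relative cycles of $(f^{c+\eta,r},f^{c-\eta,r})$ for every $r>0$. Hence $\beta_j(f;c-\eta,c+\eta)\ge\mu$.

It follows that $[a,b]$ can be divided, at points different from all the values $f(p_l)$, into finitely many intervals on each of which $\beta_j=m_j$ for all $j\le k$. Indeed, on the intervals containing none of these values both numbers vanish, by (b). It remains to show that $\sum_{i\le j}(-1)^{j-i}\beta_i$ is subadditive with respect to intervals.

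For $a\le a'<b'\le b$ and $j\le k$, put

$$\check H_j(a',b')=\varprojlim_{r\downarrow0}H_j(f^{b',r},f^{a',r}).$$

Since $\beta_j(f;a',b')$ is finite, every term of this inverse system receives a transition map of finite rank. So the images in each term stabilize; this is the Mittag-Leffler condition. The stable images map onto one another, whence $\dim\check H_j(a',b')=\beta_j(f;a',b')$.

The finite rank property passes to subsystems. Inverse limits preserve a short exact sequence of towers whose first term satisfies the Mittag-Leffler condition (see [18, Section 3.5]). For $a'<b'<b''$ in $[a,b]$, the exact sequences of the triples therefore give an exact sequence

$$\check H_j(a',b')\to\check H_j(a',b'')\to\check H_j(b',b'')\to\check H_{j-1}(a',b')\to\dots\to\check H_0(b',b'')\to0. \tag{12}$$

The alternating sum of the dimensions in (12) is the dimension of the kernel of the first map, and so is nonnegative. This is the required subadditivity. □

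**Proof of Theorem 2.** Suppose that $f$ satisfies (1), and put $c=c(f)$. We claim that

$$\beta_k(f;a,b)\ge1\quad\text{whenever}\quad\max_{|z|}f<a<c<b. \tag{13}$$

The numbers $c_r=\inf_\Gamma\max_{|w|}(f-r\varphi)$ increase to $c$ as $r\downarrow0$. Choose $s$ with $c_s>a$. For $r\le s$ we have $c_r<b$, so some $w\in\Gamma$ is a relative cycle of $(f^{b,r},f^{a,r})$. If its class in $H_k(f^{b,s},f^{a,s})$ were zero, $z$ would bound in $f^{a,s}$, giving $c_s<a$. This proves (13).

By (13) and Lemma 1, there is a sequence in $\mathcal P_k$ with $f(x_n)\to c$ and $\varphi(x_n)\|f'(x_n)\|\to0$. This gives (i).

For (ii), put $c=c(f_h)$ and suppose that the second alternative fails. Then $[c-\eta,c+\eta]$ is $k$-finite for $f_h$ when $\eta$ is small. Decreasing $\eta$, we may assume that every critical point in $\mathcal N_k$ with value in this interval has value $c$. Now (13), applied to $f_h$, and Theorem 1 (b) give a nondegenerate critical point of index $k$ at the level $c$. □

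**Proof of Corollary 1.** Take $k=1$ and let $z$ be the $0$-cycle $[x_1]-[0]$. Every $w\in\Gamma$ meets the sphere $\|x\|=\rho$, so $c(f_h)\ge\alpha-\rho\|h\|$. For small $h$ this exceeds $f_h(0)$, $f_h(x_1)$ and $\alpha-\varepsilon$. Theorem 2 (ii) gives the required solution for every small $h\in\mathcal G$. The set of $h$ admitting such a solution is open by the inverse function theorem. □

**Proof of Corollary 2.** By Remark 1, $f$ is not ruled. We may assume that $m_k$ is finite too. Write $f$ for $f_h$ and choose $C$ with $f\ge2\varphi-C$. Take $a<-C$, so that $f^{a,r}=\emptyset$ for $r\le1$. Take $b$ larger than $\inf f$ and than the values at all critical points in $\mathcal N_k$. Clearly $\beta_0(f;a,b)\ge1$.

Let $j<k$ and $\xi\in\check H_j(a,b)$, with zero augmentation if $j=0$. We have $f^{b,1}\subset\{f<2b+C\}$. Since $H$ is contractible, the component of $\xi$ in $H_j(f^{b,1})$ vanishes in $H_j(\{f<b'\})$ for some large $b'$. For $r\le1$,
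$$f^{b,r}\subset f^{b,1}\subset\{f<b'\}\subset f^{b',r},$$
so $\xi$ is sent to zero in $\check H_j(a,b')$. By Theorem 1 (b), $\check H_{j+1}(b,b')=0$, and (12) gives $\xi=0$. Thus, for $j<k$, we have $\beta_j(f;a,b)=1$ if $j=0$ and $\beta_j(f;a,b)=0$ otherwise. Theorem 1 (c) gives the result. □

**Proof of Corollary 3.** By the growth condition, the functional
$$f(u)=\frac12\|u\|^2-\int_\Omega\Psi(x,u)\,dx$$
is $C^2$ on $H^1_0(\Omega)$, with $f(0)=0$, $f'(0)=0$ and $f''(0)=I$. So $f\ge\alpha>0$ on a small sphere about $0$. By Fatou's lemma, $f(u+tv)/t^2\to-\infty$ as $t\to\infty$ whenever $v\ne0$. Hence $f$ is not ruled and satisfies the hypotheses of Corollary 1. That corollary gives a nondegenerate solution with $f_h>\alpha/2$. For small $h$, the inverse function theorem gives another one near $0$, with $f_h<\alpha/2$. □

**Example 1.** *Theorem 2 (ii) fails for a ruled $C^\infty$ functional.* Let $H=\mathbb R\times\ell^2$, with points $(u,y)$, and let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. Let $\{q_m\}_{m\ge1}$ be dense in $[-1,1]$ and put $a_m=q_me_0+e_m$. Take a smooth $\chi:\ell^2\to[0,1]$ equal to $1$ for $\|y\|\le\frac14$ and to $0$ for $\|y\|\ge\frac12$. Define $f(u,y)=u\,\theta(y)+\omega(y)$, where

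$$\theta(y)=y_0+\sum_m\chi(y-a_m)(q_m-y_0),\qquad\omega(y)=(1+\|y\|^2)\Big(1-\sum_m\chi(2y-2a_m)\Big).$$

Let $h=(h_1,h_2)$ with $\|h\|\le\frac14$. Since $|\theta(y)-y_0|\le\frac12$, the function $f_h-\varphi$ is bounded below on the hyperplane $u=y_0$, uniformly in $h$. This hyperplane separates the points $x_\pm=\pm(R,-2e_0)$, and $f_h(x_\pm)\le6-\frac74R$. For a large fixed $R$, every such $f_h$ therefore satisfies (1) with $z=[x_-]-[x_+]$.

Given $r>0$, choose $m$ with $|q_m-h_1|<r/2$. For $R'>R$, join $x_+$ to $x_-$ by the polygonal path through

$$(R',-2e_0),\quad(R',e_m-2e_0),\quad(R',a_m),\quad(-R',a_m),\quad(-R',e_m+2e_0),\quad(-R',2e_0).$$

On the first and last segments $f_h<0$. On the whole path $u(\theta(y)-q_m)\le0$, and so
$$f_h-r\varphi\le-\tfrac r2|u|+\omega(y)+\tfrac14\|y\|.$$
For large $R'$ the right side is negative where $|u|=R'$, and it is less than $\frac12$ where $y=a_m$. Hence $c(f_h)\le\frac12$.

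At a critical point of $f_h$ we have $\theta(y)=h_1$. If $h_1\notin\{q_m\}$, then $\|y-a_m\|>\frac14$ for all $m$, and the critical value is $1+\|y\|^2-\langle h_2,y\rangle>\frac34$. So for generic $h$ in this ball there is no critical value near $c(f_h)$. The functional is ruled, since $f'$ does not depend on $u$ where $\|y-a_m\|<\frac14$.

**Example 2.** *Theorem 2 (ii) fails for a locally Lipschitz function on $\mathbb R^2$, with critical points defined by the generalized gradient $\partial f$ of Clarke [8].* Let $Z_m\subset\mathbb R$, $m\ge1$, be closed, nowhere dense, $1$-periodic sets such that every open interval meets one of them in positive measure. Put

$$\theta(v)=\int_0^v\sum_m2^{-m}\mathbf 1_{Z_m}(\tau)\,d\tau,\qquad f(u,v)=u\,\theta(v).$$

Then $\theta$ is a Lipschitz increasing homeomorphism of $\mathbb R$, and $\theta(v)-\kappa v$ is bounded for some $\kappa>0$. We have
$$\partial f(u,v)=\{\theta(v)\}\times u\,\partial\theta(v).$$
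So $\partial f$ is constant only on the lines $v=\mathrm{const}$ with $\partial\theta(v)=\{0\}$. Their union has empty interior, because $\theta$ is strictly increasing. In this sense $f$ is not ruled.

Uniformly for $\|h\|\le1$, the function $f_h-\varphi$ is bounded below on the line $u=v$, while $f_h\to-\infty$ in both directions along $u=-v$. Thus all these $f_h$ satisfy (1) with $k=1$ and a fixed $z$.

However, $\partial\theta(v)=\{0\}$ for $v\notin\bigcup_mZ_m$, since the Lipschitz constant of $\theta$ is arbitrarily small on small neighborhoods of such a point. Hence $h\in\partial f(u,v)$ has no solution if $h_2\ne0$ and $h_1$ lies outside the meager set $\bigcup_m\theta(Z_m)$. For generic $h$, therefore, $f_h$ has no critical point at all.
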